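\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proj}{\mathsf{Proj}}

\begin{document}
\title{Tight Communication Bounds for Federated Solution Selection\\ with a Known Nonconvex Objective under Weak Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider federated optimal solution selection with a known smooth nonconvex outer-level objective and a smooth convex inner-level objective that is weak sharp of order $\kappa\ge2$. The goal is a point where the Moreau-smoothed objective has expected squared gradient norm at most $\epsilon$. Ebrahimi, Qiu, Cui, and Yousefian report $\tilde{\mathcal O}(\epsilon^{-24\kappa/5})$ communication rounds for this task. We determine the dimension-free minimax number of rounds in the following setting: all $N\ge2$ clients participate, each draws $K$ stochastic gradients of variance $\sigma^2$ per round, the outer gradient is bounded on the solution set, and $\epsilon$ and the normalized sharpness constant are below absolute thresholds. First, every randomized method needs $\Omega(\epsilon^{-(\kappa+1)/2}+\sigma^2\epsilon^{-2\kappa}/(NK))$ rounds, even if the outer objective is $-\frac12\|x\|^2$. Second, for a fixed smoothing parameter $\lambda\le\frac12$, a two-loop method attains this bound without knowing $\kappa$. Third, we find the additional cost of a small $\lambda$. The bounds match up to a factor depending only on $\kappa$, for all $\lambda\le\frac12$ if $\kappa>2$, and for $2^{-\epsilon^{-1/4}}\le\lambda\le\frac12$ if $\kappa=2$.
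\end{abstract}

\section{Introduction}
Training problems in federated learning (FL) often have many minimizers, and a secondary criterion is then used to choose among them. We study the selection problem
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\ f(x)\qquad\text{s.t.}\qquad x\in X_h^*:=\arg\min_{y\in\R^d}\ h(y),\qquad h:=\tfrac1N\textstyle\sum_{i=1}^Nh_i,
\end{equation}
where $f$ is smooth, possibly nonconvex, and known to everyone. Client $i$ has stochastic gradient access to a smooth convex loss $h_i(y)=\E[\tilde h_i(y,\zeta_i)]$. A typical example is the choice of an over-parameterized model by a nonconvex regularizer. Following Ebrahimi, Qiu, Cui, and Yousefian~\cite{EQCY}, we seek $\hat y$ with $\E\|\nabla F_\lambda(\hat y)\|^2\le\epsilon$, where
\begin{equation}\label{eq:F}
F_\lambda(y):=f(y)+\tfrac1{2\lambda}\dist^2(y,X_h^*),\qquad\nabla F_\lambda(y)=\nabla f(y)+\tfrac1\lambda\bigl(y-\Pi_{X_h^*}[y]\bigr).
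\end{equation}
(We normalize $F_\lambda$ so that its gradient is the direction used in~\cite{EQCY}.)

For a solution set that is $\alpha$-weak sharp of order $\kappa$, the two-loop method IPIR-FedAvg of~\cite{EQCY} is reported to need $\tilde{\mathcal O}(\epsilon^{-24\kappa/5})$ rounds. Its authors attribute the large exponent to the nesting of the loops. It is not obvious that nesting is necessary. The only nonconvex function is known, so the server can process it without communication. The only unknown function is convex, and all projection subproblems share it.

\medskip\noindent{\bf Our contributions.} We show that the costs of the two loops do multiply, and we find the exact exponents. Define
\begin{equation}\label{eq:rates}
R_1:=\frac{1}{\sqrt\alpha\,\epsilon^{(\kappa+1)/2}}+\frac{\sigma^2}{\alpha^2NK\epsilon^{2\kappa}},\qquad
R_2:=\frac{\lambda^{1-\kappa/2}}{\sqrt\alpha\,\epsilon^{(\kappa-1)/2}}+\frac{\sigma^2\lambda^{2-2\kappa}}{\alpha^2NK\epsilon^{2\kappa-1}}.
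\end{equation}
All results are under Assumptions~\ref{as:smooth}--\ref{as:noise}, with full participation and $\lambda\le\frac12$.

First, let $N\ge2$ and let $\alpha$ and $\epsilon$ be small. In high dimension, every randomized method needs $\Omega(R_1)$ rounds for $f(x)=-\frac12\|x\|^2$, and $\Omega(R_2)$ rounds for a linear $f$ (Theorem~\ref{thm:lower}). The noise-free terms hold for arbitrarily large $K$, on instances where each client can project exactly onto its own solution set.

Second, a self-tuned method that uses neither $\kappa$ nor $\alpha$ needs $\mathcal O(R_1+R_2)$ rounds, with no logarithmic factor (Theorem~\ref{thm:upper}). For $\kappa=2$ this requires $\lambda\ge2^{-\epsilon^{-1/4}}$.

Thus, for fixed $\lambda$, $NK$, and $\sigma>0$, the exponent $24\kappa/5$ can be lowered to $2\kappa$ and no further. With enough local work it can be lowered to $(\kappa+1)/2$ and no further. Under quadratic growth these three exponents are $9.6$, $4$, and $1.5$. Table~\ref{tab} compares the bounds.

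\begin{table}[h]
\centering\small
\caption{Complexity of reaching a squared stationarity error $\epsilon$, for fixed $\alpha$ and $\lambda$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}\hline
Source&Access to $X_h^*$&Order&Rounds or oracle calls\\\hline
\cite{HMT} (deterministic methods)&exact projection&--&$\Theta(\epsilon^{-1})$\\\hline
IPR-VFISTA~\cite{SBY}&exact gradients&$\kappa=2$&$\mathcal O(\epsilon^{-3-\delta})$, any $\delta>0$\\\hline
IPIR-FedAvg~\cite{EQCY}&federated, stochastic&$\kappa>1$&$\tilde{\mathcal O}(\epsilon^{-24\kappa/5})$\\\hline
Theorems~\ref{thm:lower} and~\ref{thm:upper}&federated, stochastic&$\kappa\ge2$&$\Theta\bigl(\epsilon^{-(\kappa+1)/2}+\frac{\sigma^2}{NK}\epsilon^{-2\kappa}\bigr)$\\\hline
\end{tabular}
\end{table}

\noindent{\bf Related work.} The closest lower bound is due to Hamaguchi, Marumo, and Takeda~\cite{HMT}. They show that deterministic methods need $\Omega(\epsilon^{-1})$ exact projections even for a known quadratic objective. Their proof hides a nonconvex chain function in the boundary of a perturbed ball, and our instances have this form too. Their bound counts outer iterations only, whereas ours also accounts for the cost of learning the set. Other lower bounds concern convex outer objectives without sharpness~\cite{ZCXZ}, unknown nonconvex objectives under affine constraints~\cite{LLX}, and bilevel problems with a strongly convex inner level~\cite{GWY}. We know of no earlier lower bound for~\eqref{eq:main} with nonconvex $f$ that depends on the sharpness order.

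Methods for nonconvex outer objectives, under various notions of stationarity, appear in~\cite{SBY,MS,CJHM,ACMH}. The exponent $3/2$ is familiar from penalty methods~\cite{KMM,SC}. For a strongly convex outer objective, Chen et al.~\cite{CSJW} obtain $\tilde{\mathcal O}(\epsilon^{-(\kappa-1)/2})$ iterations in the smooth case and $\mathcal O(\epsilon^{1-2\kappa})$ in the nonsmooth case. The upper bound $R_1$ is what one would expect from nesting such solvers. Our main contributions are the lower bounds and the dependence on $\lambda$.

We borrow several tools. Chains with a wide transition region are used in~\cite{CDHS}. The split of a chain into odd and even links comes from~\cite{AS,WS}, and links with a dead zone under a random rotation come from~\cite{WS}. Oracles that reveal a coordinate with small probability come from~\cite{ACDFSW}. The new ingredient is a monotonicity constraint shared by all clients. It keeps each client's solution set within distance $\mathcal O(\epsilon)$ of $X_h^*$. This gives weak sharpness of any order $\kappa\ge2$ without revealing any hidden direction.

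\medskip\noindent{\bf Notation.} Norms are Euclidean unless indicated. We write $z_+:=\max\{z,0\}$ and $[M]:=\{1,\dots,M\}$, and $e$ is the first coordinate vector. For a closed convex set $X$, $\Pi_X$ is the projection and $\mathcal N_X(p)$ is the normal cone at $p$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We set $h^*:=\min h$, $f^*:=\inf_{X_h^*}f$, and $\|Z\|_{L^2}:=(\E\|Z\|^2)^{1/2}$. Hidden constants may depend on $\kappa$.

\section{Proposed algorithms and hard instances}
\subsection{Upper bound: a self-tuned two-loop method}
Algorithm~\ref{alg:inner} approximates $\Pi_{X_h^*}[y]$ from a starting point $x$. It applies Lan's accelerated stochastic method~\cite{Lan} to the regularized function
\begin{equation}\label{eq:Q}
Q_y(z):=\tfrac12\|z-y\|^2+H(z),\qquad H(z):=\eta^{-1}\bigl(h(z)-h^*\bigr).
\end{equation}
The parameter $\eta$ is as small as the budget of $m$ rounds and the tolerance $\tau$ allow.

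\begin{algorithm}[h]
\caption{$\Proj(x,y,m,\tau)$}\label{alg:inner}
\begin{algorithmic}[1]
\State $\eta:=\max\{288/m^2,\ 9\sigma/\sqrt{\tau NKm}\}$,\quad $a_k:=\frac{72k}{m(m+1)}$,\quad $A_k:=\sum_{i=1}^ka_i$,\quad $x_0:=z_0:=x$
\For{each round $k=1,\dots,m$}
\State the server sends $w_k:=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$
\State each client draws $K$ stochastic gradients at $w_k$, and $g_k$ is the mean of all $NK$ of them
\State $z_k:=z_{k-1}-a_k(w_k-y+g_k/\eta)$,\quad $x_k:=(A_{k-1}x_{k-1}+a_kz_k)/A_k$
\EndFor
\State\Return $x_m$
\end{algorithmic}
\end{algorithm}

Minimizing $F_\lambda$ amounts to minimizing over $X_h^*$ the Moreau envelope
\[
\varphi(x):=\min_w\ \bigl\{f(w)+\tfrac1{2\lambda}\|w-x\|^2\bigr\}.
\]
For $1$-smooth $f$ and $\lambda\le\frac12$ this is a strongly convex problem, which the server solves without communication. Phase~I of Algorithm~\ref{alg:outer} takes inexact projected gradient steps on $\varphi$ with a stepsize $\gamma>\frac14$, however small $\lambda$ is. Phase~II then moves toward $X_h^*$ along the normal direction, halving the scale until it equals $\lambda$.

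\begin{algorithm}[h]
\caption{Self-tuned two-loop method}\label{alg:outer}
\begin{algorithmic}[1]
\State{\bf input:} $R,\epsilon,\lambda,\sigma$. Set $\delta:=10^{-6}\epsilon$, $T:=\lceil1/\delta\rceil$, and $m_0:=\lfloor R/(2T+2)\rfloor$
\State choose the integer $J\ge0$ with $\gamma:=2^J\lambda\in(\frac14,\frac12]$, and set $\lambda_j:=2^{-j}\gamma$
\State $x^0:=\Proj(0,0,m_0,\delta)$
\For{$t=0,\dots,T-1$}\Comment{Phase I}
\State $y^t:=x^t-\gamma\nabla\varphi(x^t)$,\quad $x^{t+1}:=\Proj(x^t,y^t,m_0,\delta)$
\EndFor
\State draw $T^*$ uniformly from $\{0,\dots,T-1\}$ and set $(\bar x^0,\bar y^0):=(x^{T^*},y^{T^*})$
\For{$j=1,\dots,J$}\Comment{Phase II}
\State $\delta_j:=\delta/(J-j+1)^4$,\quad $m_j:=\lfloor R/(4(J-j+1)^2)\rfloor$
\State $\bar y^j:=\frac12(\bar x^{j-1}+\bar y^{j-1})$,\quad $\bar x^j:=\Proj(\bar x^{j-1},\bar y^j,m_j,\delta_j\lambda_j^2)$
\EndFor
\State\Return $\hat y:=\bar y^J$
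\end{algorithmic}
\end{algorithm}

\subsection{Lower bounds: a moving front on a perturbed ball}\label{sec:instance}
Let $n$ be a positive multiple of $128$, and let $M$ be a multiple of $n$ with $\rho:=n/M\le10^{-4}$. Let $0<s\le1/(8M)$ and $\beta\in(0,\infty]$. For $u\in\R^M$ we use the convention $u_j:=1$ for $j\le0$. Define
\begin{align*}
U&:=\{u\in\R^M:\ -s\le u_j\le1\ \text{ and }\ u_j\le u_{j-1}+2s\ \text{ for all }j\in[M]\},\\
\Theta(u)&:=\textstyle\sum_{j=1}^M\theta(u_j),\qquad\text{where }\ \theta(z):=1-(2z-1)_+^2,\\
\Lambda_i(u)&:=\textstyle\sum_{j\in[M],\ j\equiv i\ (\mathrm{mod}\ 2)}\bigl(n(u_{j-1}-u_j)-2\bigr)_+,\qquad i=1,2.
\end{align*}
We call the $j$-th summand in the last line \emph{link $j$}. Set $\Lambda:=\max\{\Lambda_1,\Lambda_2\}$ and $\Phi:=\Theta+\Lambda$. A vector in $U$ is almost nonincreasing, so it can be pictured as a front that falls from $1$ to $0$. The term $\Theta$ rewards moving the front to the right, and $\Lambda$ penalizes fronts that are much narrower than $n$.

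Let $V=[v_1,\dots,v_M]\in\R^{d\times M}$ have orthonormal columns that are orthogonal to $e$. Define
\begin{gather*}
u(x):=2\sqrt M\,V^\top x,\qquad W:=\{x\in\R^d:\ e^\top x\ge\tfrac12,\ u(x)\in U\},\\
c_0(x):=\|x\|^2-1+\frac{\Theta(u(x))}{16M},\qquad c_i(x):=c_0(x)+\frac{\Lambda_i(u(x))}{16M}\quad(i=1,2).
\end{gather*}
Let $C_i:=\{x\in W:c_i(x)\le0\}$ for $i=0,1,2$. Let $c:=\max\{c_1,c_2\}$ and $X:=C_1\cap C_2$. The local losses are built from
\begin{equation}\label{eq:psi}
\psi_i(y):=\min_{x\in C_0}\ \bigl\{\beta\,c_i(x)_++\tfrac12\|x-y\|^2\bigr\},\qquad i=1,2.
\end{equation}
We use $\infty\cdot0=0$, so that $\psi_i=\frac12\dist^2(\cdot,C_i)$ when $\beta=\infty$.

\medskip\noindent{\bf Instance A (exact gradients).} Take $\beta=\infty$ and $s=1/(8M)$. Odd-numbered clients hold $\psi_1$, and even-numbered clients hold $\psi_2$.

\medskip\noindent{\bf Instance B (noisy gradients).} Take $n=128$ and $\beta=s$. Every client holds $\psi:=\frac12(\psi_1+\psi_2)$. Let
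\[
\chi(z):=\int_0^z\min\Bigl\{1,\frac{(t-s)_+}{64s}\Bigr\}\,dt.
\]
Define $\hat c_i$, $\hat\psi_i$, and $\hat\psi$ like $c_i$, $\psi_i$, and $\psi$, but with link $j$ replaced by $(n(u_{j-1}-\chi(u_j))-2)_+$. For $q\in(0,1]$, the sample loss is
\[
\tilde h_i(y,\zeta):=\hat\psi(y)+\tfrac\zeta q\bigl(\psi(y)-\hat\psi(y)\bigr),\qquad\zeta\sim\mathrm{Bernoulli}(q).
\]

\section{Main results}
We first state the assumptions and the class of algorithms, and then the two theorems.

\begin{assumption}\label{as:smooth}
Each $h_i$ is convex and $1$-smooth, $X_h^*\ne\emptyset$, and $\dist(0,X_h^*)\le1$. The function $f$ is $1$-smooth, $\|\nabla f\|\le1$ on $X_h^*$, and $f(0)-f^*\le1$.
\end{assumption}
\begin{assumption}\label{as:sharp}
For some $\kappa\ge2$ and $\alpha\in(0,1]$, and all $x\in\R^d$,
\[
h(x)-h^*\ge\alpha\min\{\dist^\kappa(x,X_h^*),\ \dist^2(x,X_h^*)\}.
\]
\end{assumption}
\begin{assumption}\label{as:noise}
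A query of client $i$ at $y$ returns $\nabla\tilde h_i(y,\zeta_i)$ for a fresh independent sample $\zeta_i$. This vector has mean $\nabla h_i(y)$ and variance at most $\sigma^2$.
\end{assumption}

The constants in Assumption~\ref{as:smooth} are a normalization: any finite bounds reduce to them by rescaling $x$, $f$, and $h$.

An \emph{$R$-round algorithm} is defined as in the intermittent communication model~\cite{WWSMS}. In each round, every client makes $K$ queries. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and that client's earlier answers in the current round. The output $\hat y$ is any measurable function of the seed and all answers. The algorithm knows $f$, $d$, and all parameters in~\eqref{eq:rates}.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $\kappa\ge2$ there is $b_\kappa>0$ with the following property. Let $N\ge2$, $K\ge1$, $\sigma\ge0$, $\lambda\in(0,\frac12]$, $\alpha\in(0,10^{-5}]$, and $\epsilon\in(0,10^{-16}]$. Consider either of the following cases.

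\noindent[Case i] $f(x)=-\frac12\|x\|^2$ and $R\le b_\kappa R_1$.

\noindent[Case ii] $f(x)=-e^\top x$ and $R\le b_\kappa R_2$.

\noindent Then there is a dimension $d$ such that every $R$-round algorithm has an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:noise} on which
\[
\mathbb P\bigl[\|\nabla F_\lambda(\hat y)\|^2>10\epsilon\bigr]\ge\tfrac12,\qquad\text{and hence}\qquad\E\|\nabla F_\lambda(\hat y)\|^2>\epsilon.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\kappa\ge2$ there is $B_\kappa<\infty$ with the following property. Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, $\epsilon\in(0,1]$, and $\lambda\in(0,\frac12]$. If $\kappa=2$, assume also that $\lambda\ge2^{-\epsilon^{-1/4}}$. If $R\ge B_\kappa(R_1+R_2)$, then Algorithm~\ref{alg:outer} uses at most $R$ rounds and $\E\|\nabla F_\lambda(\hat y)\|^2\le\epsilon$.
\end{theorem}

\begin{remark}
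Where both theorems apply, the minimax number of rounds is $\Theta(R_1+R_2)$. A small $\lambda$ therefore adds to the cost instead of multiplying it. For example, let $\kappa=2$ and fix $\alpha$, $NK$, and $\sigma>0$. The complexity is then $\Theta(\epsilon^{-4}+\lambda^{-2}\epsilon^{-3})$, so $\lambda$ can be reduced to order $\sqrt\epsilon$ for free, and no further. We have not optimized the numerical constants.
\end{remark}

\noindent{\bf Weak sharpness property.} In~\cite{EQCY}, weak sharpness means that $h-h^*\ge\alpha\dist^\kappa(\cdot,X_h^*)$ on the whole domain. Smoothness on $\R^d$ gives $h-h^*\le\frac12\dist^2(\cdot,X_h^*)$. Unless $h$ is constant, that definition therefore fails near $X_h^*$ if $\kappa<2$, and far from $X_h^*$ if $\kappa>2$. This is why we take $\kappa\ge2$ and use a minimum in Assumption~\ref{as:sharp}. For $\kappa=2$ the two conditions coincide. Instance~A is then a linearly regular convex feasibility problem with two sets, as in Example~2 of~\cite{EQCY}.

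\section{Complexity analysis}
\subsection{Lower bounds}
We prove three facts about the construction of Section~\ref{sec:instance}. It is weak sharp (Proposition~\ref{prop:growth}). Its stationary points have an advanced front (Proposition~\ref{prop:stat}). An algorithm can advance the front only slowly (Proposition~\ref{prop:hidden}). The first two lemmas are proved in the appendix.

\begin{lemma}\label{lem:basic}
(a) For $u\in U$ we have $\sum_{j=1}^M|u_{j-1}-u_j|\le2$, $0\le\Theta(u)\le M$, and $\Lambda(u)\le2n$.

\noindent(b) The functions $c_0,c_1,c_2$ are convex. The sets $C_0,C_1,C_2$ are compact convex subsets of the unit ball that contain $e/2$. Each $\psi_i$ is convex, $1$-smooth, and nonnegative, with zero set $C_i$. Moreover, $\nabla\psi_i(y)=y-P_i(y)$, where $P_i(y)$ is the minimizer in~\eqref{eq:psi}.

\noindent(c) Let $x\in C_0$ and $x^\circ:=VV^\top x+e/2$. Then $x^\circ\in W$, $c(x^\circ)\le-\frac38$, and $\|x-x^\circ\|\le1$. Also, $c(x)\le\rho/8$ and $\dist(x,X)\le3c(x)_+$.

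\noindent(d) The functions $c_1,c_2$ are $L$-Lipschitz on $C_0$, where $L:=3+n\sqrt\rho$.
\end{lemma}

\begin{lemma}\label{lem:noise}
In Instance~B, the problem defining $\hat\psi_i(y)$ is strongly convex, and its minimizer $\hat P_i(y)$ satisfies $\nabla\hat\psi_i(y)=y-\hat P_i(y)$. The oracle is unbiased, with variance at most $2112\rho\beta^2(1-q)/q$.
\end{lemma}

\begin{proposition}\label{prop:growth}
Let $\kappa\ge2$ and $0<a\le10^{-5}$. Suppose that $an^2\rho^{\kappa-1}\le10^{-4}$ and $\beta\ge36a\rho^{\kappa-1}$. Then, for all $y$,
\[
\psi_1(y)+\psi_2(y)\ge\min\{3aD^\kappa,\ D^2/8\},\qquad D:=\dist(y,X).
\]
\end{proposition}
\begin{proof}
Let $S:=\psi_1(y)+\psi_2(y)$ and $p_i:=P_i(y)$, and suppose that $S<D^2/8$. Then $\|y-p_1\|\le\sqrt{2S}<D/2$. Lemma~\ref{lem:basic}(c) gives
\[
D\le2\dist(p_1,X)\le6c(p_1)_+\le\rho.
\]
By~\eqref{eq:psi}, $c_i(p_i)\le S/\beta$ and $\|p_1-p_2\|\le\sqrt{2\psi_1(y)}+\sqrt{2\psi_2(y)}\le2\sqrt S$. Lemma~\ref{lem:basic}(d) then gives
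\[
D/6\le c(p_1)_+\le S/\beta+2L\sqrt S.
\]
One of the two terms on the right is at least $D/12$. If it is the first, then $S\ge\beta D/12\ge3aD^\kappa$, because $D\le\rho$. If it is the second, then
\[
S\ge\frac{D^2}{576L^2}\ge\frac{D^\kappa}{576L^2\rho^{\kappa-2}}\ge\frac{D^\kappa}{576(18+2n^2\rho^{\kappa-1})}\ge3aD^\kappa.
\]
The last step uses $1728(18\cdot10^{-5}+2\cdot10^{-4})<1$.
\end{proof}

The next lemma shows that an unfinished front can always be improved. A wide front can be shifted, and a narrow front can be widened.

\begin{lemma}\label{lem:descent}
Let $u\in U$.

\noindent[Case i] If $u_k<\frac14$ for some $k\le3M/4$, then some $u'\in U\setminus\{u\}$ satisfies
\[
\Phi(u)-\Phi(u')-4\|u'-u\|^2\ge\tfrac{\sqrt n}{256}\|u'-u\|.
\]
[Case ii] If $u_k<\frac18$ for some $k\le n/32$, then some $u'\in U\setminus\{u\}$ satisfies
\[
\Phi(u)+4\|u\|^2-\Phi(u')-4\|u'\|^2\ge\tfrac{\sqrt n}{256}\|u'-u\|.
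\]
\end{lemma}
\begin{proof}
In each case the left-hand side will be positive, so $u'\ne u$.

\noindent[Case i] Let $l:=n/64$, which is an even integer. Let $\omega_j:=|u_{j-1}-u_j|$, so that $\sum_j\omega_j\le2$.

Suppose first that $\Lambda(u)\le l$. Set $u'_j:=u_{j-l}$, so that $u'\in U$. Since $l$ is even, $\Lambda(u')\le\Lambda(u)$. For $j\ge k$ we have $u_j\le u_k+2sM<\frac12$. The shift therefore removes $l$ coordinates with $\theta=1$ and adds $l$ coordinates with $\theta=0$. Hence $\Phi(u)-\Phi(u')\ge l$.

Next, $|u'_j-u_j|\le\sum_{j-l<i\le j}\omega_i$, and $n\omega_i$ is at most $2$ plus the value of link $i$. Thus $\|u'-u\|_1\le2l$ and $\|u'-u\|_\infty\le(2l+2\Lambda(u))/n\le\frac1{16}$. It follows that $\|u'-u\|^2\le l/8$. The left-hand side is at least $l/2=n/128$, and the right-hand side is at most $n/256$.

Suppose now that $\Lambda(u)>l$. Define $\tilde u_0:=1$ and $\tilde u_j:=\max\{u_j,\tilde u_{j-1}-2/n\}$. Then $u_j\le\tilde u_j\le1$ and $\tilde u_j\le\tilde u_{j-1}+2s$, so $\tilde u\in U$. Also, $\Lambda(\tilde u)=0$. We have $\tilde u_j=u_i-2(j-i)/n$ for some $0\le i\le j$, and $\tilde u_j>-1$ forces $j-i<n$. Hence $0\le\tilde u_j-u_j\le\sum_{j-n<i\le j}\omega_i$. This gives
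\[
\|\tilde u-u\|^2\le\|\tilde u-u\|_1\|\tilde u-u\|_\infty\le4n.
\]
Set $u':=u+\tau(\tilde u-u)$ with $\tau:=2^{-11}$. Since $\theta$ is nonincreasing and $\Lambda$ is convex, $\Phi(u)-\Phi(u')\ge\tau l$. The left-hand side is at least $\tau n/64-16\tau^2n=\tau n/128$. The claim follows from $\|u'-u\|\le2\tau\sqrt n$.

\noindent[Case ii] Let $G(u):=\Phi(u)+4\|u\|^2-M$. Summing the first $k$ links gives $2\Lambda(u)\ge n(1-u_k)-2k\ge13n/16$. Since $(2z-1)_+\le|z|$ for $z\le1$, we obtain $G(u)\ge3\|u\|^2+13n/32$.

Take $u'_1:=\frac34$ and $u'_j:=(\frac12-2(j-2)/n)_+$ for $j\ge2$. Then $u'\in U$ and $\Lambda(u')=n/4-2$. Comparison with an integral gives $\|u'\|^2\le\frac{13}{16}+\frac n{48}$. Hence $G(u')=4\|u'\|^2-\frac14+\Lambda(u')\le n/3+1$. Since $n\ge128$,
\[
G(u)-G(u')\ge3\|u\|^2+\tfrac n{16}\ge\tfrac{\sqrt n}{256}\bigl(\|u\|+\sqrt n\bigr)\ge\tfrac{\sqrt n}{256}\|u'-u\|.\qedhere
\]
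\end{proof}

\begin{proposition}\label{prop:stat}
Let $p\in X$ and $\|r\|\le10^{-5}\sqrt\rho$.

\noindent[Case i] If $p+r\in\mathcal N_X(p)$, then $u_k(p)\ge\frac14$ for all $k\le3M/4$.

\noindent[Case ii] If $e+r\in\mathcal N_X(p)$, then $u_k(p)\ge\frac18$ for all $k\le n/32$.
\end{proposition}
\begin{proof}
Let $g$ denote the given normal vector. By Lemma~\ref{lem:basic}(c), Slater's condition holds for $X=\{x\in W:c(x)\le0\}$. So there is $\mu\ge0$ with $\mu c(p)=0$ and
\begin{equation}\label{eq:kkt}
g^\top(z-p)\le\mu\bigl(c(z)-c(p)\bigr)\qquad\text{for all }z\in W.
\end{equation}
Take $z=p+\tau e$ and let $\tau\downarrow0$. In both cases this gives $e^\top p-\|r\|\le g^\top e\le2\mu\,e^\top p$. Since $e^\top p\ge\frac12$, we get $\mu\ge\frac14$, and therefore $c(p)=0$.

Suppose that the claim fails. Apply the corresponding case of Lemma~\ref{lem:descent} to $u:=u(p)$, and set $\Delta:=V(u'-u)/(2\sqrt M)\ne0$. Then $p+\Delta\in W$ and $u(p+\Delta)=u'$.

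\noindent[Case i] Let $w:=p-p^\circ$. For $|\tau|\le1$, the point $p+\tau w$ lies in $W$ and has the same $u$-coordinates as $p$. Letting $\tau\to0$ from both sides in~\eqref{eq:kkt} gives $(2\mu-1)p^\top w=r^\top w$. From $c(p)=0$ and $\Phi\le2M$ we have $\|p\|^2\ge\frac78$. Thus
\[
p^\top w=\|p\|^2-\|V^\top p\|^2-\tfrac12e^\top p\ge\tfrac78-\tfrac14-\tfrac12=\tfrac18,
\]
and so $|2\mu-1|\le8\|r\|$. By Lemma~\ref{lem:descent},
\[
c(p+\Delta)-c(p)=2p^\top\Delta-\frac{\Phi(u)-\Phi(u')-4\|u'-u\|^2}{16M}\le2p^\top\Delta-\frac{\sqrt\rho}{2048}\|\Delta\|.
\]
Substituting into~\eqref{eq:kkt}, we obtain $\mu\sqrt\rho\,\|\Delta\|/2048\le(2\mu-1)p^\top\Delta-r^\top\Delta\le9\|r\|\|\Delta\|$. Hence $\|r\|\ge\sqrt\rho/73728$, a contradiction.

\noindent[Case ii] We have $\|p+\Delta\|^2-\|p\|^2=(\|u'\|^2-\|u\|^2)/(4M)$. Lemma~\ref{lem:descent} therefore gives $c(p+\Delta)-c(p)\le-\sqrt\rho\,\|\Delta\|/2048$. Since $e^\top\Delta=0$, inequality~\eqref{eq:kkt} yields $\|r\|\ge\sqrt\rho/8192$, again a contradiction.
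\end{proof}

We now limit what an algorithm can learn. Let $P_i^k$ and $\hat P_i^k$ be defined like $P_i$ and $\hat P_i$, but with $v_j$ replaced by $0$ for all $j>k$, including in the definition of $C_0$. We call $k$ the \emph{level}. The convexity arguments in Lemmas~\ref{lem:basic}(b) and~\ref{lem:noise} use only $\|V^\top x\|\le\|x\|$. So these minimizers are unique and lie in the unit ball. They depend on $V$ only through $v_1,\dots,v_k$.

\begin{lemma}\label{lem:local}
Let $S_k:=\{x:|u_j(x)|<s\text{ for all }k<j\le M\}$. If $k\equiv i\pmod2$ and $P_i^k(y)\in S_k$, then $P_i(y)=P_i^k(y)$. For every $k$, if $\hat P_i^k(y)\in S_k$, then $\hat P_i(y)=\hat P_i^k(y)$.
\end{lemma}
\begin{proof}
Let $x\in S_k$, and compare $u(x)$ with the vector obtained by setting its coordinates $j>k$ to zero.
\begin{itemize}
\item The constraints of $U$ with index $j\le k$ are the same for both vectors. If they hold, so do the others, because $|u_j|\le s\le u_{j-1}+2s$ for $j>k$.
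\item For $j>k$, both vectors have $\theta(u_j)=1$.
\item The original and modified links with index $j\ge k+2$ vanish for both vectors, because $2ns\le2$.
\item Link $k+1$ does not occur in $\Lambda_i$ when $k\equiv i\pmod 2$. The modified link $k+1$ has the same value for both vectors, because $\chi=0$ on $(-\infty,s]$.
\end{itemize}
The original and truncated problems thus have the same feasible points and the same objective on the open set $S_k$. A truncated minimizer in $S_k$ is a local minimizer of the original convex problem, and hence its global minimizer.
\end{proof}

\begin{proposition}\label{prop:hidden}
Let $k\in[M]$. Consider Instance~A with $2R\le k$, or Instance~B with $8NKRq\le k$. Let
\[
d\ge M+8Ms^{-2}\ln\bigl(8M(4NKR+1)\bigr),
\]
and let $V$ be uniformly distributed among orthonormal frames in $e^\perp$. Then, for every $R$-round algorithm, with probability at least $\frac12$,
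\begin{equation}\label{eq:hidden}
|u_j(\hat y)|\le s\|\hat y\|\qquad\text{for all }k<j\le M.
\end{equation}
\end{proposition}
\begin{proof}
Each oracle answer is determined by the query, the sample, and the minimizers $P_i,\hat P_i$ at the query. Define a \emph{simulated run} by replacing these minimizers with truncated ones, as follows.

In Instance~A, use $P_1^{2t-1}$ and $P_2^{2t}$ in round $t$. In Instance~B, order the queries by round, then by client, then by local step. If $z$ earlier samples were equal to $1$, use $\hat P_1^{2z}$ and $\hat P_2^{2z}$. If the current sample is $1$, also use $P_1^{2z+1}$ and $P_2^{2z+2}$. If it is $0$, the answer does not involve $P_1,P_2$. By Markov's inequality, at most $k/2$ samples equal $1$ with probability at least $\frac34$.

Fix the seed and, in Instance~B, a sequence of samples with this property. By induction over the queries, every minimizer computed at level $k'$ in the simulated run is a function of $v_1,\dots,v_{k'}$ alone. In Instance~A this holds because clients do not see each other's answers within a round. The simulated output is a function of $v_1,\dots,v_k$.

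Given $v_1,\dots,v_{k'}$, each $v_j$ with $j>k'$ is uniform on the unit sphere of a subspace of dimension $d'\ge d-M$. The spherical cap bound~\cite[Lemma~2.2]{Ball} gives $\mathbb P[|v_j^\top x|\ge t]\le2\exp(-d't^2/2)$ for fixed $x$ with $\|x\|\le1$. Thus
\[
\mathbb P\bigl[|u_j(x)|\ge s\bigr]\le2\exp\bigl(-(d-M)s^2/(8M)\bigr).
\]
Apply this to the at most $4NKR$ truncated minimizers and to the normalized simulated output. By a union bound, with probability at least $\frac34$, every minimizer of level $k'$ lies in $S_{k'}$ and the simulated output satisfies~\eqref{eq:hidden}. On this event, Lemma~\ref{lem:local} and induction show that the real and simulated runs coincide. The total failure probability is at most $\frac14+\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\rho:=1/\lfloor10^{-11}/\epsilon\rfloor$, so that $10^{11}\epsilon\le\rho\le2\cdot10^{11}\epsilon\le2\cdot10^{-5}$. Let $\ell:=1$ in Case~i and $\ell:=\lambda$ in Case~ii, and set $a:=\alpha\ell^{\kappa-2}$.

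For Instance~A, let $n$ be the largest multiple of $128$ with $an^2\rho^{\kappa-1}\le10^{-4}$. The value $128$ satisfies this inequality. For Instance~B, which is needed only if $\sigma>0$, let
\[
\beta=s:=36a\rho^{\kappa-1}\le\frac\rho{1024}=\frac1{8M},\qquad q:=\min\{1,\ 2112\rho\beta^2\ell^2/\sigma^2\}.
\]
In both instances $M=n/\rho$. These choices give
\begin{equation}\label{eq:nq}
\text{A: }\ n=\Omega\Bigl(\frac{\ell^{1-\kappa/2}}{\sqrt\alpha\,\epsilon^{(\kappa-1)/2}}\Bigr),\qquad\qquad\text{B: }\ \frac1q=\Omega\Bigl(\frac{\sigma^2\ell^{2-2\kappa}}{\alpha^2\epsilon^{2\kappa-1}}\Bigr).
\end{equation}

Replace every local loss and sample loss $g$ by $y\mapsto\ell^2g(y/\ell)$. Then $X_h^*=\ell X$, and Assumptions~\ref{as:smooth} and~\ref{as:noise} follow from Lemmas~\ref{lem:basic} and~\ref{lem:noise}. Since $N\ge2$, each of $\psi_1,\psi_2$ has weight at least $\frac13$ in $h$. Proposition~\ref{prop:growth} gives $h(y)\ge\min\{\alpha D^\kappa,D^2/24\}$ with $D=\dist(y,X_h^*)$, so Assumption~\ref{as:sharp} holds. The rescaling is known to the algorithm and~\eqref{eq:hidden} is scale invariant, so Proposition~\ref{prop:hidden} still applies.

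Let $k:=M/2=n/(2\rho)$ in Case~i and $k:=n/64$ in Case~ii. Proposition~\ref{prop:hidden} requires $R\le k/2$ for Instance~A or $R\le k/(8NKq)$ for Instance~B. By~\eqref{eq:nq}, these thresholds are at least constant multiples of the two terms of $R_1$ in Case~i, and of $R_2$ in Case~ii. For small enough $b_\kappa$, one of the two instances therefore satisfies~\eqref{eq:hidden} with probability at least $\frac12$.

Let $r:=\nabla F_\lambda(\hat y)$. Suppose that~\eqref{eq:hidden} holds and $\|r\|\le10^{-5}\sqrt\rho$.
\begin{itemize}
\item In Case~i, set $p:=\Pi_X[\hat y]$ and $z:=(1-\lambda)\hat y$. By~\eqref{eq:F}, $z=p+\lambda r$ and $p+r=\frac{1-\lambda}\lambda(\hat y-p)\in\mathcal N_X(p)$.
\item In Case~ii, set $z:=\hat y/\lambda$ and $p:=\Pi_X[z]$. By~\eqref{eq:F}, $e+r=z-p\in\mathcal N_X(p)$.
\end{itemize}
In both cases $\|z\|\le3$ and $\|V^\top(z-p)\|\le\|r\|$. Consider the $n/64$ indices $k<j\le k+n/64$. For these, \eqref{eq:hidden} gives $|u_j(z)|\le3s\le\frac1{16}$, while Proposition~\ref{prop:stat} gives $u_j(p)\ge\frac18$. Hence
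\[
\|r\|\ge\frac{\|u(z)-u(p)\|}{2\sqrt M}\ge\frac{\sqrt\rho}{256},
\]
a contradiction. So $\|r\|^2>10^{-10}\rho\ge10\epsilon$ with probability at least $\frac12$. By averaging, this also holds for some fixed $V$.
\end{proof}

\begin{remark}
The bound $R_1$ is not specific to $F_\lambda$. In Case~i, let $p\in X$ satisfy $\dist^2(-\nabla f(p),\mathcal N_X(p))\le10\epsilon$. By Proposition~\ref{prop:stat}, the component of $p$ in the span of $\{v_j:M/2<j\le3M/4\}$ has norm at least $\frac1{16}$. On the event~\eqref{eq:hidden}, $\hat y$ is therefore more than $\frac1{20}$ away from every such $p$. In particular, the lower bound also applies to the gradient mapping with any stepsize in $(0,1]$.
\end{remark}

\subsection{Upper bound}
Throughout this subsection, Assumptions~\ref{as:smooth}--\ref{as:noise} hold, $\Pi:=\Pi_{X_h^*}$, and $D(x):=\dist(x,X_h^*)$. All iterates have finite second moments, because the gradients are Lipschitz. The next lemma is the standard estimate of~\cite{Lan}. The appendix gives a proof with our constants.

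\begin{lemma}\label{lem:acc}
If $\eta\le1$, then $x^+:=\Proj(x,y,m,\tau)$ satisfies, for every $z$,
\[
\E[Q_y(x^+)]\le Q_y(z)+\tfrac1{72}\|x-z\|^2+\tau.
\]
\end{lemma}

\begin{lemma}\label{lem:bias}
Let $\delta,\ell\in(0,1]$ and $\tau=\delta\ell^2$. Suppose that
\[
m\ge\bar m(\delta,\ell):=\frac{17\,\ell^{1-\kappa/2}}{\sqrt\alpha\,\delta^{(\kappa-1)/2}}+\frac{81\,\sigma^2\ell^{2-2\kappa}}{\alpha^2NK\delta^{2\kappa-1}}.
\]
Then $\eta\le1$. Moreover, for all $y,z$ we have $H(z)\ge D(z)^2/\delta-\delta\ell^2$ and
\begin{equation}\label{eq:bias}
Q_y(z)-Q_y(\Pi[y])\ge\tfrac12\|z-\Pi[y]\|^2-\delta\bigl(\ell^2+\tfrac14D(y)^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The bound on $m$ gives $\eta\le\alpha\delta^{\kappa-1}\ell^{\kappa-2}\le1$. If $D(z)\le\delta\ell$, the claimed lower bound on $H(z)$ is nonpositive. Otherwise, Assumption~\ref{as:sharp} gives $h(z)-h^*\ge\alpha(\delta\ell)^{\kappa-2}D(z)^2$, so $H(z)\ge D(z)^2/\delta$.

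Let $p:=\Pi[y]$. Since $(y-p)^\top(\Pi[z]-p)\le0$, we have $(y-p)^\top(z-p)\le D(y)D(z)$. Therefore
\[
Q_y(z)-Q_y(p)\ge\tfrac12\|z-p\|^2-D(y)D(z)+D(z)^2/\delta-\delta\ell^2.
\]
Now use $D(y)D(z)\le D(z)^2/\delta+\delta D(y)^2/4$.
\end{proof}

\begin{proposition}[Phase I]\label{prop:phase1}
If $m_0\ge\bar m(\delta,1)$, then $\E\|\bar x^0-\Pi[\bar y^0]\|^2\le28\delta$ and $D(\bar y^0)\le1+2\|\bar x^0-\Pi[\bar y^0]\|$.
\end{proposition}
\begin{proof}
The minimizer $w(x)$ in the definition of $\varphi$ satisfies
\begin{equation}\label{eq:w}
\nabla\varphi(x)=\nabla f(w(x)),\qquad w(x)=x-\lambda\nabla\varphi(x).
\end{equation}
Since $\lambda\le\frac12$, the map $w$ is $2$-Lipschitz and $\varphi$ is $2$-smooth. For $x\in X_h^*$, \eqref{eq:w} gives $\|\nabla\varphi(x)\|\le1+\frac12\|\nabla\varphi(x)\|$, so $\|\nabla\varphi(x)\|\le2$. For such $x$ we also have $\varphi(x)\ge f(x)+\min_b\{-b+b^2/2\}\ge f^*-\frac12$.

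The initial call and all calls of Phase~I use the same $\eta$, and hence the same $H$. Let $\Psi:=\gamma\varphi+H$. By the bounds above and Lemma~\ref{lem:bias},
\[
\Psi(x)\ge\gamma f^*-\tfrac12\bigl(\tfrac12+2D(x)+D(x)^2\bigr)+D(x)^2-\delta\ge\gamma f^*-1.
\]
Since $\|\nabla f(0)\|\le2$, we have $\varphi(x)\le f(x)\le f(0)+2+\|x\|^2$. Thus $\Psi\le\gamma f(0)+1+Q_0$. Lemma~\ref{lem:acc} with $z=\Pi[0]$ gives $\E[Q_0(x^0)]\le1$. Hence $\E[\Psi(x^0)]-\inf\Psi\le4$.

Let $d_t:=\|x^t-\Pi[y^t]\|$. Then
\[
D(y^t)\le D(x^t)+\tfrac12\|\nabla\varphi(x^t)\|\le1+2D(x^t)\le1+2d_t.
\]
Since $\gamma\varphi$ is $1$-smooth, $\Psi(x)-\Psi(x^t)\le Q_{y^t}(x)-Q_{y^t}(x^t)$ for all $x$. Apply Lemma~\ref{lem:acc} with $z=\Pi[y^t]$, and then~\eqref{eq:bias} with $z=x^t$. This gives
\[
\E[\Psi(x^{t+1})\mid x^t]-\Psi(x^t)\le-\bigl(\tfrac12-\tfrac1{72}\bigr)d_t^2+\delta\bigl(2+\tfrac14(1+2d_t)^2\bigr)\le-\tfrac14d_t^2+3\delta.
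\]
Averaging over $t$, we obtain $\E[d_{T^*}^2]\le16/T+12\delta\le28\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number of rounds is at most $R/2+(R/4)\sum_{i\ge1}i^{-2}\le R$. For large $B_\kappa$, the condition $R\ge B_\kappa R_1$ gives $m_0\ge\bar m(\delta,1)$. In Phase~II, write $i:=J-j+1$, so that $\lambda_j=2^{i-1}\lambda$. Then
\[
i^2\bar m(\delta_j,\lambda_j)=\frac{i^{2\kappa}}{2^{(i-1)(\kappa-2)/2}}\cdot\frac{17\lambda^{1-\kappa/2}}{\sqrt\alpha\,\delta^{(\kappa-1)/2}}+\frac{i^{8\kappa-2}}{2^{(i-1)(2\kappa-2)}}\cdot\frac{81\sigma^2\lambda^{2-2\kappa}}{\alpha^2NK\delta^{2\kappa-1}}.
\]
The second term is $\mathcal O(R_2)$, and so is the first if $\kappa>2$. If $\kappa=2$, the first term is $\mathcal O(R_1)$, because $i^4\le\log_2^4(1/\lambda)\le1/\epsilon$. So $m_j\ge\bar m(\delta_j,\lambda_j)$ for all $j$ when $B_\kappa$ is large.

Define
\[
p_j:=\Pi[\bar y^j],\qquad\nu_j:=(\bar y^j-p_j)/\lambda_j,\qquad\xi_j:=\|\bar x^j-p_j\|/\lambda_j.
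\]
Since $\gamma>\frac14$, Proposition~\ref{prop:phase1} gives $\|\xi_0\|_{L^2}\le22\sqrt\delta$ and $\|\nu_0\|_{L^2}\le4+2\|\xi_0\|_{L^2}\le5$.

The point $\frac12(\bar y^{j-1}+p_{j-1})=p_{j-1}+\lambda_j\nu_{j-1}$ has projection $p_{j-1}$, and its distance from $\bar y^j$ is $\lambda_j\xi_{j-1}$. Both $\Pi$ and $I-\Pi$ are nonexpansive, so
\begin{equation}\label{eq:drift}
\|p_j-p_{j-1}\|\le\lambda_j\xi_{j-1},\qquad\|\nu_j-\nu_{j-1}\|\le\xi_{j-1}.
\end{equation}
In particular, $\|\bar x^{j-1}-p_j\|\le3\lambda_j\xi_{j-1}$. Apply Lemma~\ref{lem:acc} with $z=p_j$, and~\eqref{eq:bias} with $z=\bar x^j$ and parameters $(\delta_j,\lambda_j)$. Dividing by $\lambda_j^2/2$, we obtain $\E[\xi_j^2]\le\frac14\E[\xi_{j-1}^2]+\delta_j(4+\frac12\E\|\nu_j\|^2)$. Therefore
\[
\|\xi_j\|_{L^2}\le\tfrac12\|\xi_{j-1}\|_{L^2}+\sqrt{\delta_j}\,\bigl(2+\|\nu_j\|_{L^2}\bigr).
\]
Let $\Gamma:=\sum_{j=0}^J\|\xi_j\|_{L^2}$. By~\eqref{eq:drift}, $\|\nu_j\|_{L^2}\le5+\Gamma$. Also, $\sum_j\sqrt{\delta_j}\le2\sqrt\delta\le\frac14$. Summing over $j$ gives $\Gamma\le22\sqrt\delta+\Gamma/2+2\sqrt\delta(7+\Gamma)$, and so $\Gamma\le144\sqrt\delta$.

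Finally, let $g:=\nabla\varphi(\bar x^0)$ and $\Xi:=\xi_0+\sum_{j<J}\xi_j$. We have $\|\nu_0+g\|=\xi_0$ and $\|p_0-\bar x^0\|=\gamma\xi_0$. Hence~\eqref{eq:drift} gives $\|\nu_J+g\|\le\Xi$ and $\|p_J-\bar x^0\|\le\Xi/2$. Since $\hat y=p_J+\lambda\nu_J$, relation~\eqref{eq:w} yields $\|\hat y-w(\bar x^0)\|\le\Xi$. Consequently,
\[
\|\nabla F_\lambda(\hat y)\|\le\|\nabla f(\hat y)-\nabla f(w(\bar x^0))\|+\|g+\nu_J\|\le2\Xi.
\]
Thus $\|\nabla F_\lambda(\hat y)\|_{L^2}\le332\sqrt\delta\le\sqrt\epsilon$.
\end{proof}

\section{Concluding Remarks}
Knowing the nonconvex outer objective does not remove the cost of nesting in federated solution selection. Under our assumptions and for fixed $\lambda$, the worst-case cost equals that of $\Theta(1/\epsilon)$ approximate projections computed by Algorithm~\ref{alg:inner}. The lower bounds use high dimension and curved solution sets, so they say nothing about fixed dimension or least-squares inner problems. The sample losses of Instance~B are convex in expectation but need not be convex individually. We leave open whether convex sample losses allow a smaller noise term, and what the exact cost of partial participation is.

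\section{Appendix}
\noindent{\bf A\quad Proof of Lemma~\ref{lem:basic}}
\begin{proof}
(a) We have
\[
\textstyle\sum_j|u_{j-1}-u_j|=1-u_M+2\sum_j(u_j-u_{j-1})_+\le1+s+4sM\le2.
\]
This implies $\Lambda\le2n$. The bound on $\Theta$ holds because $0\le\theta\le1$ on $(-\infty,1]$.

\noindent(b) The function $\theta(z)+4z^2$ is convex, and
\[
c_0(x)+1=\bigl(\|x\|^2-\|V^\top x\|^2\bigr)+\frac{\Theta(u(x))+4\|u(x)\|^2}{16M}.
\]
So $c_0$ is convex, and hence so are $c_1$ and $c_2$. Since $\Theta\ge0$ on $U$, the set $C_0$ lies in the unit ball, and $C_1,C_2\subseteq C_0$. Since $0\in U$ and $\Phi\le2M$ on $U$, we have $e/2\in X$. Finally, $\psi_i$ is the Moreau envelope of a nonnegative closed convex function with zero set $C_i$. This gives the remaining claims.

\noindent(c) We have $u(x^\circ)=u(x)$ and $e^\top x^\circ=\frac12$, so $x^\circ\in W$. Since $|u_j(x)|\le1$, we have $\|V^\top x\|^2\le\frac14$. Hence $c(x^\circ)\le\frac14+\frac14-1+\frac18=-\frac38$. Also,
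\[
\|x-x^\circ\|^2=\|x-VV^\top x\|^2-e^\top x+\tfrac14\le1.
\]
From $c_0(x)\le0$ we get $c(x)\le2n/(16M)=\rho/8$. Let $\tau:=\frac83c(x)_+\le1$. By convexity, $c(x+\tau(x^\circ-x))\le c(x)_+-\frac38\tau=0$. So this point lies in $X$, and $\dist(x,X)\le\tau$.

\noindent(d) On $C_0$, the term $\|x\|^2$ is $2$-Lipschitz. On $U$, the function $\Theta$ is $4\sqrt M$-Lipschitz. By (a), at most $n$ links are positive at any $u\in U$, and links of equal parity involve disjoint coordinates. Hence $\Lambda_i(u)-\Lambda_i(u')\le n\sqrt{2n}\,\|u-u'\|$ for $u,u'\in U$. The map $u(\cdot)$ is $2\sqrt M$-Lipschitz, so the Lipschitz constant of $c_i$ on $C_0$ is at most $2+\frac12+\frac{\sqrt2}8n\sqrt\rho\le L$.
\end{proof}

\noindent{\bf B\quad Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Since $n=128$, the derivative of $n\chi$ is $(2/s)$-Lipschitz. Adding $u_j^2/s$ to the modified link $j$ therefore gives a maximum of two convex functions. It follows that $\hat c_i(x)+\|x\|^2/(4s)$ is convex. Since $\beta=s$, the function
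\[
\beta\,\hat c_i(x)_++\tfrac14\|x\|^2=\max\bigl\{\tfrac14\|x\|^2,\ \beta\hat c_i(x)+\tfrac14\|x\|^2\bigr\}
\]
is convex. The problem defining $\hat\psi_i(y)$ is thus $\frac12$-strongly convex. Its feasible set is compact, so Danskin's theorem gives the gradient formula.

For $z\ge-s$ we have $|\chi(z)-z|\le33s$. On $U$, a link and its modification therefore differ by at most $33ns\le1$. Both vanish unless $u_{j-1}-u_j>1/n$, and by Lemma~\ref{lem:basic}(a) this happens for at most $2n$ indices. Hence, on $C_0$,
\[
|\hat c_i-c_i|\le\frac{66n^2s}{16M}=528\rho\beta.
\]
The objectives defining $\psi_i(y)$ and $\hat\psi_i(y)$ thus differ by at most $528\rho\beta^2$. The first is $1$-strongly convex, so $\frac12\|P_i(y)-\hat P_i(y)\|^2\le2\cdot528\rho\beta^2$. Therefore $\|\nabla\psi-\nabla\hat\psi\|^2\le2112\rho\beta^2$. The oracle has mean $\nabla\psi$ and variance $\frac{1-q}q\|\nabla\psi-\nabla\hat\psi\|^2$, which proves the claim.
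\end{proof}

\noindent{\bf C\quad Proof of Lemma~\ref{lem:acc}}
\begin{proof}
Write $Q:=Q_y$. This function is convex, and it is $(2/\eta)$-smooth because $\eta\le1$. Let $\E_k$ denote expectation given the past at round $k$. The vector $G_k:=w_k-y+g_k/\eta$ has conditional mean $\nabla_k:=\nabla Q(w_k)$ and variance at most $\varsigma^2:=\sigma^2/(\eta^2NK)$.

We have $x_k=w_k-(a_k^2/A_k)G_k$ and $a_k^2/A_k\le144/m^2\le\eta/2$. By smoothness and the update of $z_k$,
\begin{align*}
A_k\E_k[Q(x_k)]&\le A_kQ(w_k)-\tfrac12a_k^2\|\nabla_k\|^2+\tfrac12a_k^2\varsigma^2,\\
\tfrac12\E_k\|z_k-z\|^2&\le\tfrac12\|z_{k-1}-z\|^2+a_k\nabla_k^\top(z-z_{k-1})+\tfrac12a_k^2\bigl(\|\nabla_k\|^2+\varsigma^2\bigr).
\end{align*}
By convexity and the definition of $w_k$,
\[
A_kQ(w_k)+a_k\nabla_k^\top(z-z_{k-1})\le A_{k-1}Q(x_{k-1})+a_kQ(z).
\]
Adding these three inequalities and summing over $k$ gives
\[
A_m\,\E[Q(x_m)-Q(z)]\le\tfrac12\|x-z\|^2+\varsigma^2\textstyle\sum_ka_k^2\le\tfrac12\|x-z\|^2+\varsigma^2a_mA_m.
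\]
Finally, $A_m=36$, and $\varsigma^2a_m\le72\sigma^2/(\eta^2NKm)\le\tau$ by the choice of $\eta$.
\end{proof}
\end{document}
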